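# Efficient One-Way Flow Networks: Theory and Example

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine the efficient networks in Bala and Goyal's one-way flow model with decay. For every number of agents, decay factor and link cost, welfare is maximized by the empty network, the complete network, or a balanced flower, which consists of directed cycles of nearly equal length sharing one hub. The same holds for every positive convex benefit that vanishes with distance. The proof counts the vertices accessible within each number of steps. It also shows that the balanced flower minimizes the average distance among strongly connected digraphs with $n$ vertices and $m\le 2n-2$ edges.

## 1. INTRODUCTION

In the one-way flow model [1], each of $n$ agents may buy directed links at cost $c>0$. An agent receives a benefit $f(d)$ from each agent at directed distance $d$, where $f(d)=\delta^d$ and $0<\delta<1$. A network $D$ with $m$ edges has welfare

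$$W(D)=\sum_{u\ne v}f(d(u,v))-cm,\qquad f(\infty)=0.$$

It is *efficient* if it maximizes $W$ among all networks on the $n$ agents.

### 1.1. The Aspirations of the Work

A payment or information network should have few links and few intermediaries on each route. For undirected links, the best compromise is always the empty network, the star or the complete network [2]. Directed links allow a range of connected designs between the cycle, with $n$ edges, and the two-way star, with $2n-2$. To our knowledge, the efficient networks in this range have remained undetermined since the model appeared in 2000. Our aim is to determine them.

### 1.2. Literature Review

Jackson and Wolinsky (1996) solved the undirected problem by treating every indirect connection as if it had length two [2]. For digraphs, that estimate is not sharp in the range above. Bala and Goyal (2000) found the efficient one-way networks without decay, namely the cycle and the empty network [1]. Flowers occur in their discussion of equilibria with decay.

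Goldberg (1966) bounded the diameter of a strongly connected digraph in terms of its order and size [3]. Celis and Mousavifar (2017) studied the efficiency of flowers, for restricted parameters, when the benefit is constant up to a cutoff distance [4]. Their argument reduces to a question about diameter, whereas with decay every distance matters. Zamora-López and Brasselet (2018) identified flowers as the sparse digraphs of least average distance [5]. That statement is theirs, but we know of no earlier proof of it.

Safaei and Sergienko (2019) studied correspondent banking networks through *accessibility*, the number of vertices found by a breadth-first search [6]. They used a hub carrying equal cycles as their benchmark for sparse networks of bounded diameter. They did not consider welfare or average distance.

### 1.3. Contribution

Theorem 1 compares the entire distance distribution of a digraph with that of the balanced flower of the same order and size. The statement of [5] on average distance is a special case. Theorem 2 solves the efficiency problem over all digraphs, connected or not. For $n\ge8$ and strictly convex benefits, including $\delta^d$, it identifies every efficient network.

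### 1.4. Methodology

We take from [6] the idea of comparing a network with a hub of equal cycles, and our accessibility counts resemble those of that paper. We use none of its theorems. Our searches stop after $t$ steps. A search can widen only at a vertex with several outward edges, a classical observation (compare [3]). Spreading such vertices around a network may help distant pairs, but it delays nearby pairs. We show that the help never exceeds the delay. Sources and sinks are then excluded by vertex copying, in the manner of Zykov symmetrization, and by averaging two flowers.

### 1.5. Assumptions and Structure of the Paper

1. Digraphs have no loops or parallel edges. Cycles of length two are allowed.
2. The benefit $f$ is positive and convex on the positive integers, and tends to zero. Hence it is strictly decreasing.

Section 2 gives definitions, Section 3 proves the theorems, and Section 4 works out an example. Section 5 concludes. The appendices treat boundary cases and equality.

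## 2. NETWORK DESIGN AND DEFINITIONS

Write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The bracket $[P]$ is 1 if $P$ holds and 0 otherwise.

***Accessibility***: $acc_t(u)$ is the number of vertices $v$, including $u$, with $d(u,v)\le t$. Put $M_u(t)=n-acc_t(u)$ and $M_D(t)=\sum_uM_u(t)$. Thus $M_D(t)$ counts ordered pairs at distance greater than $t$. Let $g(u)$ be the length of a shortest cycle through $u$, possibly infinite.

***Proper Digraph***: every in-degree $I_v$ and out-degree $O_v$ is positive. For $n\le m\le2n-2$, define

$$r=m-n,\qquad k=r+1,\qquad m=k\ell+q\quad(1\le q\le k).$$

***Balanced Flower***: a *flower* consists of directed cycles, called *petals*, that share a hub and are otherwise disjoint. The balanced flower $F=F(n,k)$ has $q$ petals of length $\ell+1$ and $k-q$ of length $\ell$. It is the star exactly when $\ell=1$.

***Branch and Merge Vertices***: these are the vertices with $O_v\ge2$ and with $I_v\ge2$, respectively. Let $X$ be the set of branch vertices and $b=|X|$. In a proper digraph, list each vertex $O_v-1$ times as $x_1,\dots,x_r$, and $I_v-1$ times as $y_1,\dots,y_r$. Let $Z$ count the pairs $(i,j)$ with $x_i\ne y_j$.

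***Height***: $h(u)=d(u,X)$. A walk from $u$ is forced until it meets $X$. If it first meets $X$ at $x$, then $d(u,x_i)=h(u)+d(x,x_i)$.

***Route***: an edge with tail in $X$, followed by the forced walk from its head up to the first vertex of $X$. That vertex is the *root*. The route is *rootless* if the walk never meets $X$. There are $r+b$ routes. The initial tail is not counted as a vertex of its route.

Tracing edges backwards shows that, in a proper digraph, every vertex of finite height lies on a route. Let $\lambda_x$ be the least length of a route with root $x$. Then

$$d(x',x)\ge\lambda_x\quad\text{for distinct }x,x'\in X.\tag{1}$$

Fix $x^*\in X$ maximizing $\lambda_x$.

***Leg***: order the rooted routes, beginning with one shortest route into each root. The *leg* of such a route consists of its vertices that lie on no earlier route. A rootless route has an empty leg. Each leg is an initial segment of its route, and the legs partition the vertices of finite height.

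The first $b$ legs are *root legs*. The root leg of $x$ has heights $0,\dots,\lambda_x-1$. The other $r$ are *side legs*. They may be empty, and their heights are positive.

## 3. NETWORK ANALYTICS

### 3.1. Inferences on Proper Digraphs

**Theorem 1:** Let $D$ be proper, with $n$ vertices and $m\le2n-2$ edges, and let $F=F(n,m-n+1)$. For every $T\ge0$,

$$\sum_{t=0}^{T}M_D(t)\ge\sum_{t=0}^{T}M_F(t).$$

If $n\ge8$ and equality holds for every $T$, then $D$ is isomorphic to $F$.

We first prove five lemmas. Lemma 1 treats distances up to $\ell$. Put $U_k(t)=n(t+1)+r\sum_{a=0}^{t-1}(1+ka)$.

**Lemma 1:** For all $u$ and $t$,

$$acc_t(u)\le \big(g(u)\wedge(t+1)\big)+\sum_i(t-d(u,x_i))_+,\tag{2}$$

$$\sum_uacc_t(u)\le U_k(t)-\sum_{i,j}\sum_{a=0}^{t-1}\big(a\wedge d(y_j,x_i)\big).\tag{3}$$

In $F$, for $t\le\ell$, we have $\sum_uacc_t(u)=U_k(t)-[t=\ell](k-q)\ell$.

**Proof:** Let $n_a$ count the vertices at distance $a$ from $u$. They send out $n_a+\#\{i:d(u,x_i)=a\}$ edges. When $a=g(u)-1$, one of these returns to $u$. Hence

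$$n_a\le[a<g(u)]+\#\{i:d(u,x_i)<a\}.$$

Summing gives (2). Applied to the reversed digraph, (2) shows that at most $1+ka-\sum_j(a\wedge d(y_j,x_i))$ vertices reach $x_i$ within $a$ steps. Summing (2) over $u$ now gives (3).

In $F$, a walk of length at most $\ell$ leaves the hub at most once. For $a<\ell$, exactly $1+ka$ vertices reach the hub within $a$ steps. Thus there are $U_k(t)$ walks of length at most $t\le\ell$. Each is the unique path between its ends, except for the $(k-q)\ell$ closed walks of length $\ell$. □

For longer distances write $t=\ell+s$, where $0\le s<\ell$. This range suffices, because $M_F(t)=0$ for $t\ge2\ell$. For a vertex $u$ of height $h$ on a leg whose route has length $\tau$, put

$$o(u)=(\tau-h)\wedge\big(1+(t-h)_+\big).$$

**Lemma 2:** If the route of this leg has tail $x_j$, then

$$M_u(t)\ge n-rt-o(u)+\sum_{i\ne j}\big(d(u,x_i)\wedge t\big).$$

**Proof:** We have $g(u)\le d(u,x_j)+\tau-h$ and $d(u,x_j)\ge h$. So the first term of (2) and its $j$th summand total at most $t+o(u)$ when $d(u,x_j)\le t$. Otherwise they total at most $t+1\le t+o(u)$. □

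For $r\ge2$ and fixed $s$, define the nonnegative quantities

$$\kappa=\ell+q-s-2,\qquad \Lambda=q-1+(r-1)(\ell-s-1),$$

$$\omega(h)=\begin{cases}\Lambda,&h\le s,\\(r-2)(\ell-h)_+,&h>s,\end{cases}\qquad\Psi(\lambda)=\sum_{a=s+1}^{\ell-1}(a\wedge\lambda),$$

$$K(\lambda)=\sum_{h=1}^{\lambda}\omega(h)=\kappa(\lambda\wedge s)+(r-2)\Psi(\lambda).$$

The *shortfall* of a vertex set is the sum of $\Lambda-M_u(t)$ over that set.

In $F$, a vertex of height $h\le s$ has $M_u(t)=0$. A vertex of height $h>s$ on a petal of length $g$ has $M_u(t)=n-g-r(t-h)$. The mean of $2h-s$ over $h=s+1,\dots,g-1$ is $g$. We may therefore replace $g$ by $2h-s$ when summing, and each vertex then contributes $\omega(h)$ to the shortfall. Hence

$$\text{the total shortfall of }F\text{ is }\Lambda+kK(\infty).\tag{4}$$

For a leg with tail $x_j$ and root $x$, put $e_i=d(x,x_i)$. For a rootless leg, put every $e_i=\infty$. Obtain a set $J$ of $r-2$ indices by deleting $j$, and then deleting a remaining index with least $e_i$.

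**Lemma 3:** Let $r\ge2$.

(a) A vertex of infinite height has shortfall at most zero.

(b) A side leg has shortfall at most $K(\infty)-\sum_{i\in J}\Psi(e_i)$.

(c) The root leg of $x$ has shortfall at most $\Lambda+K(\lambda_x-1)$.

(d) For that root leg, put $\Delta_x=\sum_{i\in J}(e_i\wedge2)$. If $r\ge3$, $s\ge1$ and $\Delta_x\ge r-2$, its shortfall is at most $K(\lambda_x)+(\ell-s)[\Delta_x=r-2]$.

**Proof:** For (a), $M_u(t)\ge n-t-1=\Lambda+\ell-1+(r-2)s$.

Now fix an integer $z\ge0$, and consider the vertices of a leg with $h>s-z$. On those with $h\le t$, the values of $o$ are $1,2,\dots$, read from the highest vertex down. The values $h-s+z$ on them are distinct positive integers. On those with $h>t$, we have $o=1$. Consequently $\sum o(u)\le\sum((h\wedge t)-s+z)$.

In Lemma 2, bound the summand outside $J$ from below by $h\wedge t$. Since $\Lambda=n-rt+s+(r-2)\ell$, we obtain

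$$\sum_{h(u)>s-z}(\Lambda-M_u(t))\le\sum_{h(u)>s-z}\theta(h(u)),\qquad\theta(h)=z+\sum_{i\in J}\big(\ell-((h+e_i)\wedge t)\big),\tag{5}$$

where $u$ ranges over the leg. Every other vertex of the leg has shortfall at most $\Lambda$. Taking $z=0$ proves (c).

For (d), take $z=1$. If $s\le h<\ell$, then $h+2\le t$, so $\theta(h)\le\omega(h+1)+r-1-\Delta_x$. If $h\ge\ell$, then $\theta(h)\le0$, because some $e_i$ with $i\in J$ is positive. Summing proves (d).

For (b), the stated bound is nonnegative, so assume that the leg is nonempty. Take

$$\Delta=\sum_{i\in J}(e_i\wedge(s+1)),\qquad z=\lfloor\Delta/(r-1)\rfloor\le s.$$

The function $\theta$ is nonincreasing, and

$$\theta(\ell-z)=(r-1)z-\sum_{i\in J}(e_i\wedge(s+z))\le0.$$

For $s<a<\ell$,

$$\theta(a-z)\le(r-1)z+(r-2)(\ell-a)-\sum_{i\in J}(e_i\wedge(t-a)).$$

The last sum is at most $\Delta+(r-2)(\ell-a-1)$. The right side is therefore at least $(r-1)z-\Delta+r-2\ge0$, and we may add it even for heights absent from the leg. At most $s-z$ vertices of a side leg have height at most $s-z$. The shortfall is thus at most

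$$\Lambda(s-z)+(r-1)z(\ell-s-1)+\sum_{a>s}\omega(a)-\sum_{i\in J}\Psi(e_i)=K(\infty)-z(q-1)-\sum_{i\in J}\Psi(e_i).\quad\square$$

**Lemma 4:** If $D$ has at most one branch vertex, or at most one merge vertex, then $M_D(t)\ge M_F(t)$ for every $t$.

**Proof:** Reversal preserves $M_D$, so assume $b\le1$. Lemma 1 covers $t<\ell$. If $r=0$, then $M_F(t)=0$ for $t\ge\ell$. If $r\ge2$, compare Lemma 3(a)–(c) with (4).

Let $r=1$ and $t\ge\ell$. Put $o(u)=1$ at vertices of infinite height. Then $M_u(t)\ge n-t-o(u)$ for every $u$. Fix $1\le a\le n-t-1$, which implies $a\le t$.

We claim that at least $2a$ vertices have $o\le a$. This is clear if both legs have at least $a$ vertices. Otherwise, all vertices with $o>a$ lie on one leg and have height at most $t-a$. That leaves at least $n-(t-a+1)\ge2a$ vertices.

Summing over $a$ gives $M_D(t)\ge2\sum_{a=1}^{n-t-1}a$. In $F$, a pair at distance greater than $t$ lies in different petals. The distance from the $i$th nonhub vertex of one petal to the $j$th last nonhub vertex of the other is $n+1-i-j$. Hence $M_F(t)\le2\sum_{a=1}^{n-t-1}a$. □

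With several branch vertices, $D$ has $b-1$ more legs than $F$. The next lemma shows that the savings in Lemma 3(b) pay for the $\Psi$ terms of these extra legs.

**Lemma 5:** If $r\ge2$, then

$$\sum_{\text{side legs}}\ \sum_{i\in J}\Psi(e_i)\ge(r-2)\sum_{x\in X\setminus\{x^*\}}\Psi(\lambda_x).$$

**Proof:** Fix $a\ge1$, and put $X_a=\{x\in X:\lambda_x\ge a\}$ and $p=|X_a|$. The *score* of a side leg is $\#\{i\in J:e_i\ge a\}$. Since $\Psi$ is nondecreasing and $\Psi(0)=0$, it suffices to show that the scores total at least $(p-1)(r-2)$ whenever $p\ge2$.

A score equals $(r-2)\wedge\#\{i\ne j:e_i\ge a\}$. By (1), it is at least $p-2$. This settles $p=r$, so assume $p<r$.

Call a side leg *bad* if its score is $p-2$. Its root and tail must be distinct members of $X_a$, and its tail must have out-degree two. It suffices to show that at most $2p-2$ legs are bad.

Suppose otherwise. Then every member of $X_a$ has out-degree two, and at most one of their $2p$ routes fails to give a bad leg. As $p<r$, there is a branch vertex $x'\notin X_a$. Choose a bad leg with the same tail as the exceptional route, or any bad leg if there is no exception. Let $x$ be its root.

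Both routes from $x$ give bad legs. They therefore end in $X_a$ and have length at least $a$. Thus $d(x,x')\ge a$, and the chosen leg scores at least $p-1$, a contradiction. □

**Proof of Theorem 1:** Equality is treated in Appendix B. The inequality is immediate for $\ell=1$, since $M_D(0)$ and $M_D(1)$ depend only on $n$ and $m$. By Lemma 4, we may assume at least two branch vertices and at least two merge vertices. Then

$$Z\ge2r-2,\quad\text{and }Z\ge2r-1\text{ if some merge vertex is outside }X.\tag{6}$$

Indeed, $r^2-Z=\sum_v(I_v-1)(O_v-1)$, and every factor is at most $r-1$. If one nonzero term is $\alpha\beta$, the sum is at most $\alpha\beta+(r-\alpha)(r-\beta)\le(r-1)^2+1$. With a merge vertex outside $X$, it is at most $(r-1)^2$.

Define

$$G=\sum_{t\le\ell}(M_D(t)-M_F(t)),\qquad L=\sum_{s=1}^{\ell-1}(M_F(\ell+s)-M_D(\ell+s))_+.$$

Lemma 1 covers $T<\ell$, so it remains to prove $G\ge L$.

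*Lower bound on $G$.* Put $\nu(\lambda)=\sum_{a=1}^{\ell-1}(\ell-a)(a\wedge\lambda)$, so that $\nu(1)=\binom\ell2$. Lemma 1 gives

$$G\ge\sum_{i,j}\nu(d(y_j,x_i))-(k-q)\ell.\tag{7}$$

By (1), each $y_j$ satisfies $d(y_j,x)\ge\lambda_x$ for at least $b-1$ branch vertices $x$. Select one index at each of $b-1$ such vertices. Every unselected pair counted by $Z$ contributes at least $\nu(1)$. Hence $Z\ge r(b-1)$, and

$$G\ge r\sum_{x\ne x^*}\nu(\lambda_x)+(Z-r(b-1))\binom\ell2-(k-q)\ell.\tag{8}$$

Appendix A treats $r=2$, and also $\ell=2$ with $q\le2$. Assume now that $r\ge3$, and that $q\ge3$ if $\ell=2$.

*Upper bound on $L$.* Let $s\ge1$. A root leg with $\lambda_x=1$ has shortfall at most $\Lambda=K(1)$. Write $r_x=O_x-1$ and $R=\sum_{x\in X_2}r_x$. If $X_2$ is nonempty, choose $x^\circ\in X_2$ maximizing $r_x$, and apply Lemma 3(c) to its root leg.

For any other $x\in X_2$, (1) gives $\sum_i(d(x,x_i)\wedge2)\ge r+R-2r_x$. One of the two indices omitted from $J$ has $e_i=0$. Therefore

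$$\Delta_x\ge r-2+R-2r_x\ge r-2.$$

The equality $\Delta_x=r-2$ requires that $X_2=\{x,x^\circ\}$, that $r_x=r_{x^\circ}$, and that $x$ has an edge to every branch vertex outside $X_2$. Put $\varepsilon=1$ if this equality occurs, and $\varepsilon=0$ otherwise.

By Lemma 3(d), the root legs have total shortfall at most $\Lambda+\sum_xK(\lambda_x)+\varepsilon(\ell-s)$. Add the remaining vertices using Lemmas 3 and 5, use $K(\lambda_{x^*})\le K(\infty)$, and subtract (4). This gives

$$M_F(\ell+s)-M_D(\ell+s)\le(\ell+q-s-2)\sum_{x\ne x^*}(\lambda_x\wedge s)+\varepsilon(\ell-s).\tag{9}$$

If $\ell=2$ and $b\ge3$, then (9) holds with $\varepsilon=0$. To see this, suppose that $\varepsilon=1$ both before and after exchanging $x$ and $x^\circ$. Both vertices then have an edge to the same third branch vertex, so some side leg is empty. Its shortfall is zero, although Lemma 3(b) allowed it $q-1\ge1$. This saving cancels $\varepsilon$.

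*Comparison.* The right side of (9) is nonnegative. Sum it over $s$ and subtract from (8). The coefficient of $\lambda_x\wedge s$ is $(r-1)(\ell-s-1)+k-q\ge0$. Since $\lambda_x\wedge s\ge1$,

$$G-L\ge(b-1)\left((r-1)\binom{\ell-1}2+(k-q)(\ell-1)\right)-(k-q)\ell+(Z-r(b-1)-\varepsilon)\binom\ell2.$$

**Scenario 1:** $b\ge3$. Then $G-L\ge4\binom{\ell-1}2-\varepsilon\binom\ell2\ge0$, since $\varepsilon=0$ when $\ell=2$.

**Scenario 2:** $b=2$. We have $Z-r-\varepsilon\ge r-2$. For $\varepsilon=0$ this is (6). For $\varepsilon=1$, each branch vertex carries $r/2$ indices, so $r\ge4$ and $Z\ge r^2/2\ge2r$. Therefore

$$G-L\ge(r-1)\binom{\ell-1}2+(r-2)\binom\ell2-(k-q).$$

This is at least $3r-7>0$ when $\ell\ge3$, and equals $q-3\ge0$ when $\ell=2$. □

**Corollary 1:** Among proper digraphs with $n$ vertices and $m\le2n-2$ edges, $F$ minimizes the total distance and maximizes $\sum_{u\ne v}f(d(u,v))$. If $n\ge8$ and $f$ is strictly convex, it is the only maximizer.

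**Proof:** The total distance is $\sum_{t\ge0}M_D(t)$. With $\gamma_T=f(T)-2f(T+1)+f(T+2)\ge0$, summation by parts gives

$$\sum_{u\ne v}f(d(u,v))=\sum_{T\ge1}\gamma_T\sum_{t=1}^{T}\big(n(n-1)-M_D(t)\big).$$

Apply Theorem 1. □

### 3.2. Inferences on Efficient Networks

For $n\le2$, the empty or the complete network is plainly efficient.

**Theorem 2:** Let $n\ge3$.

(a) If $c<f(1)-f(2)$, only the complete network is efficient.

(b) If $c=f(1)-f(2)$, the efficient networks are those of diameter at most two.

(c) If $c>f(1)-f(2)$, the maximum welfare is

$$\max\{0,\ W(F(n,1)),\dots,W(F(n,n-1))\}.$$

If also $n\ge8$ and $f$ is strictly convex, every nonempty efficient network is one of these flowers.

**Proof:** If $\rho$ ordered pairs of distinct vertices are at finite distance, the estimate of [2] reads

$$W(D)\le m(f(1)-f(2)-c)+\rho f(2).\tag{10}$$

Equality holds exactly when all finite distances are at most two. This proves (a) and (b). In case (c), comparison with the star shows that an efficient network has $m\le2n-2$. By Corollary 1, it suffices to prove that a nonempty efficient $D$ is proper.

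Note that a directed triangle has positive welfare whenever $c<f(1)+f(2)$.

*Step 1: $D$ has no isolated vertex.* Put $\pi(u)=\sum_{v\ne u}f(d(u,v))-cO_u$. If an isolated vertex copies the outward edges of $u$, welfare rises by at least $\pi(u)+f(g(u))$. These quantities must all be nonpositive, while $\sum_u\pi(u)=W(D)\ge0$. Hence every $\pi(u)$ is zero and $D$ is acyclic.

Some vertex then has outward edges, all ending at sinks. Its zero payoff gives $c=f(1)$, so a triangle beats $D$, a contradiction.

*Step 2: $D$ does not have both a source and a sink.* Suppose that $u$ is a source and $v$ is a sink. They are distinct by Step 1. Let $D^-$ result from isolating both. Let $D^+$ be the union of $D$ with its copy in which $u$ and $v$ are exchanged.

No path of $D$ passes through $u$ or $v$, and the copied edges serve pairs that were unreachable in $D$. Thus $W(D^+)-W(D)\ge W(D)-W(D^-)$. It follows that $D^-$ is efficient. By Step 1 it is empty, so $W(D)=0$.

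Every edge of $D$ now meets $u$ or $v$. Only $(u,v)$ can have finite distance greater than one, and that requires $m\ge2$. Hence $c\le f(1)+f(2)/2$, and a triangle again beats $D$.

*Step 3: $D$ has neither.* By reversal, suppose that $D$ has a sink but no source. Repeatedly delete sinks, leaving a proper digraph $C$ on $n_0\ge2$ vertices. Order the deleted vertices as $v_0,\dots,v_{\beta-1}$ so that $v_j$ can be reached only from $C$ and earlier vertices. Put

$$k=m-n+1,\qquad k_0=|E(C)|-n_0+1,\qquad\text{so that}\quad k-k_0=\sum_j(I_{v_j}-1).$$

We bound $W(D)$ by the mean welfare of two networks, one of which is nonempty and has isolated vertices. Both must then be efficient, contradicting Step 1.

If $k\ge n_0$, then $m\ge2(n_0-1)+\beta$ and $\rho\le n_0(n_0-1)+\beta n_0+\binom\beta2$. By (10), the stars on $n_0$ and on $n$ vertices serve.

Otherwise, let $F^-$ be $F(n_0,k)$ with $\beta$ isolated vertices. Obtain $F^+$ by joining each isolated vertex to the hub in both directions. The two networks have $m$ edges on average.

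Let $P_H(t)$ count the ordered pairs of distinct vertices within distance $t$ in a digraph $H$. For $t\ge2$, the mean of $P_{F^-}(t)$ and $P_{F^+}(t)$ is

$$P_{F^-}(t)+\sum_j\Big(j+\big(n_0\wedge(1+k(t-1))\big)\Big).\tag{11}$$

By Corollary 1, we may bound the benefit inside $C$ by that of $F_0=F(n_0,k_0)$. As in Lemma 1, a backward search in $D$ has at most $k$ vertices on each level. The benefit of $D$ is therefore at most that of a list of distances whose cumulative counts are

$$P_{F_0}(t)+\sum_j\Big((n_0+j)\wedge(I_{v_j}+k(t-1))\Big).\tag{12}$$

At $t=1$ this equals $m$. Since $f$ decreases, it remains to show that (12) is at most (11) for $t\ge2$. This is clear if $k=k_0$, so assume $k>k_0$. Let $\ell$, $q$ and $U$ refer to order $n_0$, with $\ell,q$ those of $F(n_0,k)$.

For $t>\ell$ we have $1+k(t-1)\ge n_0$, so we need only $P_{F_0}(t)\le P_{F^-}(t)$. This follows by adding $k-k_0$ edges out of the hub of $F_0$ and applying Lemma 4.

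For $2\le t\le\ell$, the sum in (12) exceeds the sum in (11) by at most $k-k_0$. Lemma 1 gives

$$P_{F^-}(t)-P_{F_0}(t)\ge U_k(t)-U_{k_0}(t)-(k-q)t\ge(k-k_0)t+2(k-1)\binom t2-(k-1)t\ge k-k_0.$$

This completes Step 3. □

### 3.3. Summary of Inferences

- Among proper digraphs of given order and size $m\le2n-2$, the same balanced flower is optimal for every benefit $f$.
- When links have a price, it suffices to compare the empty network, the complete network and $n-1$ flowers.
- For $f(d)=\delta^d$, let petal $i$ have $p_i$ nonhub vertices, and put $S_i=\delta+\dots+\delta^{p_i}$. Counting pairs within and between petals gives

$$W(F(n,k))=\sum_i(p_i+1)S_i+\sum_{i\ne j}S_iS_j-c(n+k-1).$$

## 4. NUMERICAL EXAMPLE

Take $n=7$ and $\delta=0.9$. The flowers with one to six petals have gross benefits $29.519$, $31.409$, $32.935$, $33.640$, $34.362$ and $35.100$. Theorem 2 gives Table 1.

**Table 1.** Efficient networks for $n=7$ and $\delta=0.9$ (thresholds rounded)

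| Link cost | An efficient network |
|---|---|
| 0 to 0.090 | complete network |
| 0.090 to 0.722 | star |
| 0.722 to 1.525 | three petals of length 3 |
| 1.525 to 1.890 | two petals of length 4 |
| 1.890 to 4.217 | cycle |
| above 4.217 | empty network |

Thus intermediate flowers are needed, although not every number of petals occurs.

## 5. CONCLUSIONS

In the directed connections model, balanced flowers take the place that the star holds in the undirected one. We obtained the maximum welfare for all parameters, and every efficient network for $n\ge8$ and strictly convex benefits. We have not listed the possible ties for $n\le7$. Unequal link costs and unequal traffic between agents, both natural in payment networks, remain to be studied.

## Appendix A: Boundary Cases of Theorem 1

We prove $G\ge L$ in the remaining cases. There are at least two branch vertices and at least two merge vertices. Let $H(a)$ count the vertices of $D$ with height greater than $a$.

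**Scenario 1:** $r=2$, with $\ell\ge3$ or $q=3$.

Here $b=2$, $J$ is empty and $\Lambda=\kappa$. Let $\lambda$ be the smaller value of $\lambda_x$. Equations (4) and (5), Lemma 3(a), and a count over the four legs give

$$M_F(\ell+s)=\kappa(n-1-3s),\qquad M_D(\ell+s)\ge(\kappa-z)H(s-z),$$

$$H(a)\ge n-1-3a-(\lambda\wedge(a+1)).$$

By (8), $G\ge2\nu(\lambda)-(3-q)\ell$.

*Case $q=3$.* Take $z=1$. Since $n-1=3\ell$, we have $\kappa(n-1-3s)=(\kappa-1)(n-1-3(s-1))$. Thus $L\le\sum_s(\ell-s)(\lambda\wedge s)=\nu(\lambda)\le G$.

*Case $q=2$.* Taking $z=0$ gives

$$G-L\ge\sum_{a=1}^{\ell-2}(\ell-1-a)(a\wedge\lambda)-(\lambda\wedge\ell).$$

For $\ell\ge4$ this is nonnegative, because $a\wedge\lambda\ge a(\lambda\wedge\ell)/\ell$ and $\binom\ell3\ge\ell$. It is zero for $\ell=3$ and $\lambda=1$. If $\ell=3$ and $\lambda\ge2$, then $n=9$, $G\ge5$, $M_F(4)=10$ and $M_F(5)=2$. Taking $z=1$ gives $M_D(4)\ge H(0)=7$, so $L\le5$.

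*Case $q=1$.* Taking $z=0$ gives $G-L\ge\nu(\lambda)-\ell-1$. This is nonnegative unless $\ell=3$ and $\lambda=1$. In that case $n=8$, $G\ge0$ and $L\le1$. By (7), $G=0$ requires that $Z=2$ and that both nonzero distances $d(y_j,x_i)$ equal one. The two branch vertices then form a 2-cycle. Both root legs are single vertices, so $H(1)\ge4=M_F(4)$ and $L=0$.

**Scenario 2:** $\ell=2$ and $q\le2$.

For each pair at distance two, select one walk of length two joining it. Call all other walks of length two *wasted*, and let $w$ be their number. There are $\sum_vI_vO_v=n+2r+r^2-Z$ walks of length two. If $F$ has $e$ petals of length two, it follows that

$$M_D(2)-M_F(2)=Z+w-2e.\tag{13}$$

This identity holds for every proper $D$. In the present scenario it gives $G=Z+w-2(k-q)$.

*Case $q=2$.* By (6), $G\ge0$. We have $M_F(3)=2$, and $M_D(3)\ge H(1)$ by (5) and Lemma 3(a). It suffices to prove $Z+w+H(1)\ge2r$. Assume $Z<2r$, so that $b=2$.

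If a branch vertex has no out-neighbor of height at least two, it starts two routes of length at most two. Either one is closed or both have the same root, so the vertex starts a wasted walk. Thus $w+H(1)\ge2$, unless the branch vertices share an out-neighbor of height at least two. In that event $H(1)\ge1$, and $Z\ge2r-1$ by (6). The required inequality holds in both cases.

*Case $q=1$.* Here $n=r+3$ and $L=0$, so we need $Z+w\ge2r$. Assume $Z<2r$. Some vertex $v$ has out-degree $r$, since otherwise each $y_j$ differs from $x_i$ for at least two indices $i$. We may take $I_v\ge2$. For $r=2$, this follows from $Z<4$. For $r\ge3$, having $I_v=1$ would give $Z\ge r(r-1)\ge2r$.

A 2-cycle gives $w\ge2$, which suffices by (6). Assume there is none. Then the other vertices split into the set $A$ of two in-neighbors of $v$ and the set $B$ of its $r$ out-neighbors.

There are $r+1$ edges avoiding $v$. Each one that does not run from $B$ to $A$ forms a transitive triangle with $v$, and so wastes a walk. Those from $B$ to $A$ give walks from $v$ into $A$, of which at most two are selected. Hence $w\ge r-1$, which suffices unless $r=Z=2$.

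In that last case, both branch vertices have in-degree and out-degree two, so each is adjacent to every other vertex. Each of the three remaining vertices lies on a path of length two between them. As the branch vertices are adjacent, at most one of these paths is selected. Thus $w\ge2$. □

## Appendix B: Equality in Theorem 1

Let $n\ge8$, and suppose that $M_D(t)=M_F(t)$ for all $t$. Then $D$ is strongly connected. We first show that $Z=0$. For $\ell\ge3$, this follows from Lemma 1 at $t=2$.

For $\ell\le2$, equation (13) gives $Z+w=2e$, where $e=2k-n+1$. Hence $Z\le\min(2r+2,\,4r-10)$, and in particular $r\ge3$. Choose $v$ of maximum out-degree, and write $O_v=k-i$ and $I_v=k-j$. Since $Z\ge ri$, we have $i\le\min(2,r-3)$.

The vertex $v$ lies on at least $O_v+I_v-(n-1)=e-i-j$ cycles of length two. Thus $w\ge2(e-i-j)$, and

$$i(r-j)+j(r-i)\le Z\le2(i+j).$$

Therefore $(r-2)(i+j)-2ij\le0$. This expression is linear in $j\in[0,r]$. At $j=0$ it equals $(r-2)i\ge0$. At $j=r$ it equals $r(r-2)-i(r+2)>0$. Hence $i=j=0$, and $Z=0$.

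A strongly connected digraph with $Z=0$ is a flower. A petal shorter than $\ell$ would, by (2), make (3) strict at $t=\ell-1$. So all petals have length at least $\ell$. The walk count in Lemma 1 at $t=\ell$ then shows that exactly $k-q$ have length $\ell$. Since the lengths total $k\ell+q$, the others have length $\ell+1$. □
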